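# One Lifeline for All Questions: The Limits of a Shared Hint in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hint-guided crowdsourcing (Han et al., 2018) asks workers to open a hint exactly when they are unsure of a question. It also recommends hints that do not grow with the task, so that one click can help with every question. We determine how far these two aims can be reconciled.

We consider $N$ binary questions, independent beliefs, and one shared hint that may settle all of them. A worker who leaves the hint closed is paid by a truthful rule based on correctness on $G=o(N)$ random gold standard questions. A worker whose confidence is at least $\frac12+\epsilon$ on every question must never gain by opening it. If payments depend only on clicks and correctness, some worker then prefers to guess blindly on a fraction $1-2\epsilon-o(1)$ of the task. If arbitrary payments are allowed after opening, but only $o(N)$ bits are recorded before it, the fraction is $\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^2-o(1)$.

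Both constants are attained when no further axiom is imposed. The second is attained by letting the first click forecast the label counts. At the parameters of Han et al., the constants are $61.8\%$ and exactly $20\%$. Locking answers before the hint is shown reduces the fraction to zero.

## 1 Introduction

Supervised learning relies on labels from crowd workers, many of whom lack the knowledge that a task calls for. A requester can respond by redesigning the task and its payment. Workers may be allowed to skip questions (Shah and Zhou, 2015), or to revise their answers against a reference (Shah and Zhou, 2016). Han et al. (2018) proposed a third option. Each question carries a hint button, and a hinted answer earns less than a direct one. Unsure workers should therefore take help, while strong workers reveal themselves by declining it.

Their analysis treats a hint as affecting only its own question. Their third rule for designing hints, however, asks that hints be independent of the number of samples, and both of their image tasks follow it. A worker who has read once that the Sydney Harbour Bridge has concrete pylons can use this on all thirty images. The second click tells her nothing that the first did not.

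With such a hint, the weakest remaining goal concerns one decision: a worker should open the hint if and only if she is unsure of some question. We measure failure by the *guess rate*. This is the largest fraction of questions on which a worker can be completely ignorant and still find it best to leave the hint closed. The goal requires guess rate zero. Table 1 shows what can be achieved.

**Table 1.** Optimal guess rates as $N\to\infty$ with $2\le G=o(N)$, over mechanisms that are admissible in the sense of Definition 1.

| Payment after opening depends on | Recorded before opening | Optimal guess rate | Attained by |
|---|---|---|---|
| clicks and correctness | any click record | $1-2\epsilon$ | a flat fee |
| anything | $o(N)$ bits | $\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^2$ | **a forecast** ($\log_2N$ bits) |
| anything | $N\log_23$ bits | $0$ | locked answers |

The table has a geometric explanation. The confidence vectors of workers who are sure of everything form a cube. A flat fee approximates this cube by a half-space. A forecast approximates it by its circumscribed ball. Our main theorem says that a short record cannot do better than the ball.

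We make three contributions.

- We prove that workers drawn at random from strictly inside the ball almost never open the hint, unless the record length or the gold standard is linear in $N$ (Theorem 2). This holds even if payments after opening may use all $N$ true answers.
- We give a matching mechanism that needs only two gold standard questions and the existing buttons (Theorem 1).
- We prove the larger half-space bound for payments based on clicks and correctness (Theorem 3). This class contains every payment function considered by Han et al.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

### 2.1 Payment Mechanisms in Crowdsourcing

Shah and Zhou (2015) showed that a multiplicative payment is the only incentive-compatible skip mechanism that satisfies a no-free-lunch axiom. Frongillo and Kash (2021) rederived this geometrically. Shah and Zhou (2016) proved an impossibility result for self-correction and gave mechanisms with margins. There, all first answers are fixed before any reference appears. Han et al. (2018) made the second stage optional, which is the source of the difficulty studied here. To our knowledge, neither a lower bound nor a mechanism has been given for a hint shared among questions.

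### 2.2 Information Acquisition

Scoring rules have been optimized to encourage costly, hidden learning (Hartline et al., 2020; Chen and Yu, 2021; Papireddygari and Waggoner, 2022), including over many tasks (Hartline et al., 2022). Yin et al. (2026) showed that sustaining effort through accuracy-based payments becomes unboundedly expensive as an AI assistant becomes accurate. In our problem, learning is free and observable, and it must attract some workers while repelling others. Our count of possible records is analogous to menu size in auctions (Hart and Nisan, 2013).

### 2.3 Proof Techniques

Eliciting a mean by squared error is classical (Savage, 1971). Our lower bounds use symmetrization (Minsky and Papert, 1969) and coordinate replacement in multilinear polynomials (Mossel et al., 2010). They also use test functions with convex second derivative, as in Eaton (1970) and Pinelis (1994). The comparison that identifies the ball is Lemma 3.

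## 3 Problem Setup

### 3.1 Shared-hint Setting

The true answers form a vector $z\in\{-1,1\}^N$, where $1$ stands for "A". A worker's belief is $y\in[-1,1]^N$, where $y_i=\mathbb E z_i$. We call $|y_i|$ her *strength* on question $i$, so her confidence is $(1+|y_i|)/2$.

Fix $\epsilon\in(0,\frac12)$ and put
$$\delta=2\epsilon,\qquad \rho=\Big(\frac{1-\delta}{1+\delta}\Big)^2 .$$
The worker is *sure* of question $i$ if $|y_i|\ge\delta$, and *blind* on it if $y_i=0$. She chooses between two courses.

- **Stay closed.** She submits answers $a\in\{-1,1\}^N$ without seeing the hint.
- **Open.** She first sends a *record* $m$ from a fixed set of size $M$. She then sees the hint and makes a final submission $r$ from a finite set. The submission contains her answers and any further clicks or reports.

The record is everything that the requester retains from before the hint appears. If each question has a button and only final answers are stored, the record is the first button pressed, so $M=N$.

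### 3.2 Model Assumption

**Assumption 1.**

(A) The gold standard questions occupy a uniformly random ordered tuple $I=(I_1,\dots,I_G)$ of distinct positions. This tuple is independent of $z$ and of everything the worker sees.

(B) The worker maximizes her expected payment, and under her belief the $z_i$ are independent.

This is the usual model of Shah and Zhou (2015).

**Assumption 2.** Opening gives the worker a signal about $z$, whose law she knows and the requester does not. The signal may be *decisive*, meaning that it reveals $z$.

A short hint can be decisive because it tells the worker where to look, and the evidence then comes from the images. Han et al. allow any confidence in $[T,1)$ after a hint, for a given threshold $T$. Decisive hints and strength $1$ are limits of their model, and the weak inequalities required below pass to these limits by continuity. Our constructions work for every signal.

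### 3.3 Payment Mechanism

A worker who stays closed receives
$$f(a_{I_1}z_{I_1},\dots,a_{I_G}z_{I_G})$$
for an arbitrary function $f$, as in Han et al. Let $U(y)$ be her best expected payment.

A worker who opens receives $\psi(m,r,z,I)$ for an arbitrary function $\psi$. Define
$$v_m(z)=\max_r\mathbb E_I\,\psi(m,r,z,I),\qquad V_m(y)=\mathbb E_{z\sim y}\,v_m(z).$$
The function $V_m$ is multilinear. Opening with record $m$ is worth at most $V_m(y)$ under any hint, and exactly $V_m(y)$ under a decisive one.

A mechanism is *state-based* if $r$ consists of freely chosen answers $a$ and a click log, and $\psi$ depends on $(a,z)$ only through the products $a_iz_i$. In that case every $V_m$ is constant, because a worker who knows $z$ can produce any pattern of right and wrong answers.

We describe payments by real scores. An increasing affine map, common to both courses, places them in any budget interval without changing incentives.

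### 3.4 Difference from Previous Approaches

Sharing already breaks the multiplicative mechanism of Han et al. At their choice $T=3/4$, we have $\delta=(3-\sqrt5)/2$, and a correct hinted gold answer multiplies the bonus by $1-\delta$.

A worker with all strengths equal to $\delta$ expects a fraction $((1+\delta)/2)^G$ of the bonus if she stays closed. With one click on a decisive shared hint, she expects $1-\delta G/N$. The latter is larger whenever $N\ge2$. Thus even a worker who is sure of every question opens the hint.

## 4 Payment Mechanisms for a Shared Hint

### 4.1 Design Principles

**Definition 1 (Admissibility).** A mechanism is *admissible* if both of the following hold.

(A) For every $y$, a worker who stays closed does best by choosing any $a$ with $a_iy_i\ge0$ for all $i$. This choice is the unique optimum when $0<|y_i|<1$ for all $i$.

(B) For a worker who is sure of every question, staying closed is optimal under every hint.

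Condition (A) is truthfulness in the main stage. Condition (B) says that strong workers do not abuse the hint. It is equivalent to
$$V_m(y)\le U(y)\quad\text{for all } m \text{ and all } y \text{ with } \min_i|y_i|\ge\delta. \tag{1}$$

**Definition 2 (Guess Rate).** The *guess rate* of an admissible mechanism is the largest fraction of blind questions among workers for whom staying closed is optimal under some hint.

We do not impose a no-free-lunch axiom. The lower bounds hold with or without one, and the constructions are not claimed to satisfy one.

### 4.2 Proposed Payment Mechanism

Write $c=\frac1G\sum_ta_{I_t}z_{I_t}\in[-1,1]$ for the gold score of the final answers. We begin with a flat fee for opening.

**Proposition 1.** Pay $Nc$ for staying closed and $\delta N-(3-c)/4$ for opening. This mechanism is state-based and admissible, and its guess rate is at most $1-\delta+1/N$.

A flat fee fails on a worker who knows many answers and is blind on the rest. Once she has read the hint, she can no longer show what she knew before. Algorithm 1 lets her show it through one number: the more she knows, the better she predicts how many answers are "A".

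---

**Algorithm 1: Forecast-guided Payment Mechanism** (for $G\ge2$)

**Inputs:**

1. Label button $m\in\{1,\dots,N\}$ with the forecast $s_m=2m-1-N$ of $\sum_iz_i$.
2. Record the first button pressed, if any, and compute the gold score $c$.
3. If that button is $m$, estimate its squared error by
$$Q_m=N+\frac{N(N-1)}{G(G-1)}\sum_{t\ne t'}z_{I_t}z_{I_{t'}}-\frac{2Ns_m}{G}\sum_tz_{I_t}+s_m^2 .$$

**The payment is:**

4. $Nc$ if no button was pressed, and $N-\dfrac{Q_m+(3-c)/4}{1+\delta}$ otherwise.

---

To describe the worker's response, define
$$\eta(y)=\frac1N\sum_i(|y_i|-\delta)(1-|y_i|)=\Big(\frac{1-\delta}2\Big)^2-\frac1N\sum_i\Big(|y_i|-\frac{1+\delta}2\Big)^2 .$$
Thus $\eta(y)\ge0$ exactly when the strength vector lies in the ball circumscribed about the cube $[\delta,1]^N$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is admissible. Under every hint, a worker strictly prefers to stay closed if $\eta(y)\ge0$, and strictly prefers to open if $\eta(y)<-2/N$. After opening, she gives a most likely answer to every question. The guess rate is at most $\rho+8/N$.

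### 4.3 No Better Mechanism

One might hope to shrink the ball toward the cube with richer records, such as higher moments, forecasts for subsets, or hashes of intended answers. Our main theorem rules out all such schemes of sublinear length.

**Theorem 2.** Under Assumptions 1 and 2, consider any admissible mechanism with $M$ records. Let $X$ be a random variable in $[0,1]$ with
$$\eta:=\mathbb E\,(X-\delta)(1-X)\ge30\sqrt{G/N}.$$
Draw a belief $Y$ with $Y_i=\sigma_iX_i$, where the $X_i$ are copies of $X$, the $\sigma_i$ are uniform signs, and all are independent. Then
$$\Pr\Big[\max_mV_m(Y)\ge U(Y)\Big]\le2M\exp(-\eta^2N/100).$$

Outside this event, the worker strictly prefers to stay closed under every hint. So when $G+\ln M=o(N)$, every fixed distribution of strengths strictly inside the ball stays closed with high probability. Under Algorithm 1, every fixed distribution strictly outside the ball opens with high probability. In this sense one mechanism is optimal for all these distributions at once.

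State-based mechanisms cannot reach the ball.

**Theorem 3.** Under Assumptions 1 and 2, consider any admissible state-based mechanism. Every worker with
$$\frac1N\sum_i|y_i|\ge\delta+13\sqrt{G/N}$$
strictly prefers to stay closed, under every hint.

**Corollary 1.** Every admissible mechanism has guess rate at least
$$\rho-121\sqrt{(G+\ln M)/N}.$$
Every admissible state-based mechanism has guess rate at least $1-\delta-14\sqrt{G/N}$.

Together with Proposition 1 and Theorem 1, this proves the first two rows of Table 1. The error terms are useful only for large tasks. For monotone payments there is also a bound at every size.

**Proposition 2.** Let $1\le G\le N$. If an admissible mechanism is state-based and $f$ is nondecreasing in each argument, then its guess rate is at least $\frac1N\lfloor N\log_2\frac2{1+\delta}\rfloor$.

The scores in Algorithm 1 have range of order $N^2$, while the gains from opening are $O(N)$. Its incentives are therefore small relative to the budget. For fixed $G$ and short records, every mechanism that improves on the half-space has vanishing incentives in the following sense.

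**Proposition 3.** Suppose that an admissible mechanism pays in $[0,1]$ and uses $z$ only at the gold positions. Let $x\in[0,1]^N$ have average at least $\delta+13\sqrt{G/N}$, and let $Y_i=\sigma_ix_i$ with independent uniform signs. Then
$$\mathbb E\Big[\max_mV_m(Y)-U(Y)\Big]\le G\sqrt{\frac{\ln M}{2N}} .$$

### 4.4 Needs of the Two Restrictions

Neither $G$ nor $M$ can be dropped from the lower bound.

**Proposition 4.** Guess rate zero is attained by an admissible mechanism

(A) for every $G\ge1$, with $M<3^N$; and

(B) for $G=N$, with state-based payments and $M=1$.

The mechanism in (A) runs the additive skip rule of Shah and Zhou (2015, Example 1) before showing the hint. The worker flags her unsure questions and locks her other answers. This also restores the count of unsure questions that Han et al. use to rank workers, for those workers who open.

## 5 Numerical Illustration

Han et al. set $\epsilon=T-\sqrt{T^2-1/4}$. Then $\delta+1/\delta=4T$, so
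$$\rho=\frac{2T-1}{2T+1}.$$
Table 2 evaluates the limits in Table 1. These are values of the formulas, not experimental measurements.

**Table 2.** Optimal limiting guess rates.

| $T$ | State-based | Any $o(N)$-bit record |
|---|---|---|
| 0.65 | 53.1% | 13.0% |
| 0.75 | 61.8% | 20.0% |
| 0.90 | 69.7% | 28.6% |

For a task of the size of *Sydney Bridge*, with $N=30$ and $T=0.75$, Proposition 2 applies. Under every monotone, admissible, state-based mechanism, a worker who is blind on 15 images and certain of the others gains nothing by opening the hint.

## 6 Conclusions

When one possibly decisive hint serves a whole task and gold standard questions are scarce, keeping sure workers away from it also keeps many ignorant workers away. We found the exact limiting size of this effect for state-based payments and for all short records. A single forecast achieves the optimal guess rate among records of sublinear length. Going further takes a linear record, such as locked answers.

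Three questions remain open. First, our lower bounds require condition (B) for every belief. A randomized interface that violates it with small probability might do better. Second, we kept the main stage of Han et al., and did not consider richer reports from workers who stay closed. Third, the corresponding constants for multiple-choice questions are unknown.

## Appendix: Proofs

We write $t_+=\max(t,0)$. We use the following bounds of Hoeffding (1963). If $J$ is a sum of $N$ independent variables in $[0,1]$, then for all real $s$ and all $L\ge0$,
$$\mathbb Ee^{s(J-\mathbb EJ)}\le e^{s^2N/8},\qquad \Pr[J\ge\mathbb EJ+L]\le e^{-2L^2/N}.$$

### A.1 Proofs of Proposition 1 and Theorem 1

In both mechanisms, a worker who stays closed expects $\sum_ia_iy_i$. Hence Definition 1(A) holds and $U(y)=\sum_i|y_i|$. Note that $(3-c)/4\in[\frac12,1]$.

*Flat fee.* Opening is worth between $\delta N-1$ and $\delta N-\frac12$, so Definition 1(B) holds. If a worker with $k$ blind questions stays closed, then $N-k\ge\delta N-1$. This proves Proposition 1.

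*Algorithm 1.* After opening, the answers affect the payment only through a positive multiple of $c$. So the worker gives a most likely answer to each question.

Averaging over $I$ gives $\mathbb E_IQ_m=(\sum_iz_i-s_m)^2$. By independence,
$$\mathbb EQ_m=\sum_i(1-y_i^2)+\Big(\sum_iy_i-s_m\Big)^2 .$$
Some button makes the last term at most $1$. Hence, under any hint, the best value of opening is
$$W=N-\frac{\sum_i(1-y_i^2)+\xi}{1+\delta}\quad\text{for some }\xi\in[\tfrac12,2].$$
It follows that
$$(1+\delta)\big(W-U(y)\big)=\sum_i(1-|y_i|)(\delta-|y_i|)-\xi=-N\eta(y)-\xi .$$
This proves both strict preferences. It also proves Definition 1(B), since a worker who is sure of everything has $\eta(y)\ge0$.

If a worker with $k$ blind questions stays closed, then
$$-2\le N\eta(y)\le(N-k)\frac{(1-\delta)^2}4-k\delta=\frac{(1+\delta)^2}4(\rho N-k).$$
Therefore $k\le\rho N+8$. ∎

### A.2 Three Lemmas

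The first two lemmas concern an arbitrary admissible mechanism.

**Lemma 1.** There is a nonconstant polynomial $\Phi$ of degree at most $G$, nonincreasing on $\{0,\dots,N\}$, such that
$$U(y)=\mathbb E\,\Phi(J_y).$$
Here $J_y$ is a sum of independent Bernoulli variables with means $1-|y_i|$.

*Proof.* The variables $a_iz_i$ are independent signs with means $a_iy_i$. So the expected payment for staying closed is $F(a_1y_1,\dots,a_Ny_N)$, where $F$ is multilinear of degree at most $G$. By Assumption 1(A), $F$ is symmetric. By Definition 1(A), $F$ is nonconstant and $U(y)=F(|y_1|,\dots,|y_N|)$.

Write $F=\sum_{d\le G}\gamma_de_d$ in terms of elementary symmetric polynomials. At a point of $\{0,1\}^N$ with $j$ zeros, $F$ equals
$$\Phi(j)=\sum_{d\le G}\gamma_d\binom{N-j}d .$$
Multilinearity gives $U(y)=\mathbb E\Phi(J_y)$. A multilinear function is determined by its values on $\{0,1\}^N$, so $\Phi$ is nonconstant.

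For $x\in\{0,1\}^{N-1}$, Definition 1(A) at the belief $(1,x)$ gives $F(1,x)\ge F(-1,x)$. Since $F(0,x)$ is the average of these two values, $F(1,x)\ge F(0,x)$. Thus $\Phi$ is nonincreasing on $\{0,\dots,N\}$. ∎

The polynomial $\Phi$ may vary enormously. The next lemma shows that its low degree keeps rare events from dominating its expectation.

**Lemma 2.** Let $L\ge3\sqrt{GN}$ be a multiple of $G$. Let $j_0\ge0$ be an integer with $j_1=j_0+L\le N$. Then $\Phi(j_0)>\Phi(j_1)$. Put
$$P(j)=\frac{\Phi(j)-\Phi(j_1)}{\Phi(j_0)-\Phi(j_1)} .$$
For every sum $J$ of $N$ independent Bernoulli variables:

(i) if $\mathbb EJ\ge j_1+L$, then $\mathbb E\,P(J)_+^4\le e^{-L^2/N}$;

(ii) if $\mathbb EJ\le j_0-L$, then $\mathbb E\,P(J)\ge0.9$.

*Proof.* If $\Phi(j_0)=\Phi(j_1)$, then $\Phi$ takes one value at $L+1>G$ integers and is constant. This contradicts Lemma 1.

On $\{0,\dots,N\}$ we have $P\ge1$ up to $j_0$, $0\le P\le1$ between $j_0$ and $j_1$, and $P\le0$ from $j_1$ on.

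Let $h=L/G$, and let $R$ be either $P$ or $1-P$. Then $|R|\le1$ at the $G+1$ integers $j_0,j_0+h,\dots,j_1$. At a point at distance $t>0$ from $[j_0,j_1]$, Lagrange interpolation gives
$$|R|\le\sum_{l=0}^G\frac{(t/h+G)^G}{l!\,(G-l)!}=2^G\,\frac{(t/h+G)^G}{G!}\le2^Ge^{t/h+G}\le e^{2G+t/h}.$$

Set $s=4L/N$. Since $L^2\ge9GN$, we have $4/h\le s$. Combining the interpolation bound with the signs of $P$ and $1-P$, we obtain for all $j\in\{0,\dots,N\}$
$$P(j)_+^4\le e^{8G+s(j_1-j)},\qquad 1-P(j)\le e^{2G+s(j-j_0)} .$$

Now take expectations, using Hoeffding's bound and $-sL+s^2N/8=-2L^2/N$. In case (i),
$$\mathbb EP(J)_+^4\le e^{8G-2L^2/N}\le e^{-L^2/N}.$$
In case (ii),
$$1-\mathbb EP(J)\le e^{2G-2L^2/N}\le e^{-16}<0.1 .$$
∎

The third lemma is the main step. It replaces a population inside the ball by a population of sure workers. The new population has smaller average strength, yet every bet looks at least as attractive to it, as measured by a fourth moment.

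**Lemma 3.** Let $X\in[0,1]$ satisfy $\eta=\mathbb E(X-\delta)(1-X)>0$. There is a random variable $X'\in\{\delta,1\}$ with
$$\mathbb EX'=\mathbb EX-\frac{\eta}{1+\delta}.$$
Form $Y$ from $X$ and $Y'$ from $X'$ as in Theorem 2. Then every multilinear $V:\mathbb R^N\to\mathbb R$ satisfies
$$\mathbb E\,V(Y)_+^4\le\mathbb E\,V(Y')_+^4 .$$

*Proof.* By concavity, $(\mathbb EX-\delta)(1-\mathbb EX)\ge\eta>0$. Hence $\mathbb EX>\delta$ and $\delta^2\le\mathbb EX^2\le1$. The required mean equals $(\mathbb EX^2+\delta)/(1+\delta)$, which lies in $[\delta,1]$. So $X'$ exists.

Replace the coordinates of $Y$ by those of an independent $Y'$, one at a time. With the other coordinates fixed, $V$ has the form $\alpha+\beta y_i$. Since the sign $\sigma_i$ is uniform, we may assume $\beta\ge0$. It therefore suffices to prove $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for
$$\varphi(x)=\tfrac12\big[(\alpha+\beta x)_+^4+(\alpha-\beta x)_+^4\big].$$
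This function is $C^3$, with $\varphi'(0)=0$ and
$$\varphi'''(x)=12\beta^3\big[(\alpha+\beta x)_+-(\alpha-\beta x)_+\big]\ge0\qquad(x\ge0).$$

Define
$$\lambda=\frac{\varphi(1)-\varphi(\delta)}{1-\delta},\qquad \nu=\frac{\lambda-\varphi'(\delta)}{1-\delta},$$
$$q(x)=\varphi(\delta)+\lambda(x-\delta)-\nu(x-\delta)(1-x).$$
The quadratic $q$ agrees with $\varphi$ at $\delta$ and at $1$, and $q'(\delta)=\varphi'(\delta)$. By the Hermite remainder formula, for each $x\in[0,1]$ there is $\zeta\in[0,1]$ with
$$\varphi(x)-q(x)=\tfrac16\varphi'''(\zeta)(x-\delta)^2(x-1)\le0 .$$

Next, $\varphi'$ is convex on $[0,1]$ and vanishes at $0$. So $\varphi'(x)\ge x\varphi'(\delta)/\delta$ for $x\in[\delta,1]$. Averaging over this interval gives $\lambda\ge\frac{1+\delta}{2\delta}\varphi'(\delta)$, which rearranges to $\nu\ge\lambda/(1+\delta)$. Consequently,
$$\mathbb E\varphi(X)\le\varphi(\delta)+\lambda(\mathbb EX-\delta)-\nu\eta\le\varphi(\delta)+\lambda(\mathbb EX'-\delta)=\mathbb E\varphi(X').$$
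∎

### A.3 Proof of Theorem 2

*Choice of parameters.* Take $X'$ and $Y'$ from Lemma 3, and put $\mu=N(1-\mathbb EX)$. Let $L$ be the largest multiple of $G$ that is at most $\eta N/9$.

The hypothesis gives $\eta N\ge30\sqrt{GN}\ge30$ and $G\le\eta^2N/900\le\eta N/900$. Hence
$$L\ge\eta N/10\ge3\sqrt{GN}.$$
Set $j_0=\lceil\mu\rceil+2L$ and $j_1=j_0+L$. Then
$$j_1+L\le\mu+1+\frac{4\eta N}9\le\mu+\frac{\eta N}2\le N(1-\mathbb EX'). \tag{2}$$
In particular, Lemma 2 applies. Apply the increasing affine map that sends $\Phi$ to $P$ to all payments. This changes no preference, and now $U(y)=\mathbb EP(J_y)$.

*Each record attracts few workers.* Every realization of $Y'$ is sure of every question. Therefore, for each $m$,
$$\mathbb EV_m(Y)_+^4\le\mathbb EV_m(Y')_+^4\le\mathbb EU(Y')_+^4\le\mathbb EP(J_{Y'})_+^4\le e^{-L^2/N}.$$
The four steps use Lemma 3, inequality (1), Jensen's inequality and Lemma 2(i). For the last step, note that $J_{Y'}$ is unconditionally binomial with parameters $N$ and $1-\mathbb EX'$, and use (2).

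Markov's inequality and a union bound give
$$\Pr\Big[\max_mV_m(Y)\ge0.9\Big]\le0.9^{-4}Me^{-L^2/N}.$$

*Staying closed is worth more.* Except with probability $e^{-2L^2/N}$, we have $\sum_i(1-X_i)\le\mu+L\le j_0-L$. In that case $U(Y)\ge0.9$ by Lemma 2(ii).

Since $0.9^{-4}<1.6$ and $L^2/N\ge9$, we conclude that
$$\Pr\Big[\max_mV_m(Y)\ge U(Y)\Big]\le e^{-2L^2/N}+1.6Me^{-L^2/N}\le2Me^{-\eta^2N/100}.$$
∎

### A.4 Proof of Theorem 3

Let $L$ be the least multiple of $G$ that is at least $3\sqrt{GN}$. Then $L\le4\sqrt{GN}$. Set $j_0=\lceil N-\sum_i|y_i|\rceil+L$ and $j_1=j_0+L$. By hypothesis,
$$j_1+L\le(1-\delta)N-13\sqrt{GN}+1+3L\le(1-\delta)N .$$

Normalize payments as in A.3. Lemma 2(ii) gives $U(y)\ge0.9$. For the belief $\delta\mathbf 1=(\delta,\dots,\delta)$, Lemma 2(i) and Jensen's inequality give $U(\delta\mathbf 1)\le e^{-9/4}<0.9$. Each $V_m$ is constant, so (1) yields
$$V_m(y)=V_m(\delta\mathbf 1)\le U(\delta\mathbf 1)<U(y).$$
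∎

### A.5 Proof of Corollary 1

Let $\tau=\sqrt{(G+\ln M)/N}$ and $\kappa=\rho-120\tau$. We may assume $\kappa>0$. Let $X=0$ with probability $\kappa$, and $X=(1+\delta)/2$ otherwise. Then
$$\eta=\frac{(1+\delta)^2}4(\rho-\kappa)\ge30\tau .$$

By Theorem 2, the worker strictly prefers to stay closed except with probability $2Me^{-9(G+\ln M)}\le2e^{-9}$. By Chebyshev's inequality, she has at least $\kappa N-\sqrt N$ blind questions with probability at least $3/4$. Some belief has both properties, and $\kappa-N^{-1/2}\ge\rho-121\tau$.

For the second claim, we may assume that the bound is positive. Apply Theorem 3 to a worker who is blind on $\lfloor(1-\delta)N-13\sqrt{GN}\rfloor$ questions and has strength $1$ on the rest. ∎

### A.6 Proof of Proposition 2

Averaged over $I$, the payment for staying closed is a nonincreasing function of the total number of wrong answers.

Let $k=\lfloor N\log_2\frac2{1+\delta}\rfloor$, and let $y$ be blind on $k$ questions with strength $1$ elsewhere. The number of wrong answers is $\mathrm{Bin}(k,\frac12)$ under $y$, and $\mathrm{Bin}(N,\frac{1-\delta}2)$ under $\delta\mathbf 1$.

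By Klenke and Mattner (2010), $\mathrm{Bin}(k,p)$ is stochastically at most $\mathrm{Bin}(N,p')$ whenever $k\le N$ and $(1-p)^k\ge(1-p')^N$. Both conditions hold here. Hence $U(y)\ge U(\delta\mathbf 1)\ge V_m(\delta\mathbf 1)=V_m(y)$ for every $m$. ∎

### A.7 Proof of Proposition 3

Position $i$ is gold with probability $G/N$. So changing $z_i$ changes $v_m(z)$ by at most $G/N$, and changing $\sigma_i$ changes $V_m(Y)$ by at most $G/N$. By multilinearity and (1),
$$\mathbb EV_m(Y)=V_m(0)=\mathbb EV_m(\delta\sigma)\le U(\delta\mathbf 1).$$

The bounded differences inequality (McDiarmid, 1989) states that a function $Z$ of independent variables, with coordinate differences at most $d_i$, satisfies $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2\sum_id_i^2/8}$. Apply it to each $V_m(Y)$, sum over $m$, and use Jensen's inequality. For every $s>0$ this gives
$$\mathbb E\max_mV_m(Y)\le U(\delta\mathbf 1)+\frac{\ln M}s+\frac{sG^2}{8N}.$$
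The infimum of the last two terms is $G\sqrt{\ln M/(2N)}$.

Finally, $U(Y)=U(x)>U(\delta\mathbf 1)$. This was shown in A.4 without using the state-based property. ∎

### A.8 Proof of Proposition 4

(A) Pay $Nc$ for staying closed. A record consists of a nonempty set of flagged questions and a locked answer $a_i^0$ to each other question, so $M=3^N-2^N$. Put $w_i=\delta$ for flagged questions and $w_i=a_i^0z_i$ otherwise. Fix $0<\gamma<\delta$, and pay
$$\frac NG\sum_tw_{I_t}-\gamma\,\frac{3-c}4$$
for opening.

A worker who is sure of everything loses at least $\gamma/2$ by opening. A worker with a blind question gains at least $\delta-\gamma$ by flagging it and locking her most likely answers elsewhere. An optimal record flags every question with $|y_i|<\delta$. If there is such a question, it flags none with $|y_i|>\delta$.

(B) Fix $0<\gamma<\delta^N/4$. Pay $\prod_i(\gamma+(1-\gamma)a_iz_i)$ for staying closed, and $\gamma(3+c)\in[2\gamma,4\gamma]$ for opening.

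Staying closed is worth $\prod_i(\gamma+(1-\gamma)a_iy_i)$. Truthful answers make every factor positive, and any answer with $a_iy_i<0$ strictly reduces the absolute value of its factor. So Definition 1(A) holds.

A worker who is sure of everything has $U(y)\ge\delta^N>4\gamma$, and stays closed. A worker with a blind question has $U(y)\le\gamma$, and opens. ∎
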